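# Scalable Intervention Target Estimation in Linear Models without Faithfulness

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the recovery of unknown soft intervention targets in a linear structural equation model (SEM) from one observational and one interventional dataset. When an intervention can change both edge weights and noise variances, the available guarantees for Gaussian data rest on a faithfulness assumption. This paper removes that assumption. The graph and all edge weights, before and after the intervention, may be chosen adversarially. Only the post-intervention noise variances of the targets are random. On every acyclic graph, the target set is then the unique smallest set of changed mechanisms that explains the two covariance matrices. If each of the $k$ targets has a bounded number of parents, a polynomial-time algorithm finds this set among $p$ variables from $\mathrm{poly}(k)\log p$ samples, however dense the rest of the well-conditioned model is. Without the randomness, finding the smallest explanation is NP-hard. For changes of bounded degree with no weak edges into the targets, the minimax error probability with $n\ge 2p$ samples is $\min\{1,k/\sqrt n\}$, up to a factor of order $\sqrt{\log n}$.

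## 1 Introduction

An experiment or a fault usually alters a few mechanisms of a large system, and its effects spread to many other variables. Locating the altered mechanisms, called the *intervention targets*, is the task behind detecting off-target gene edits and diagnosing failures. The causal directed acyclic graph (DAG) in these applications is often too large or too dense to learn, so the targets must be estimated directly.

Varıcı, Shanmugam, Sattigeri, and Tajer [1] proposed such an estimator, CITE, for linear SEMs. It clears a node once it finds a set of variables given which that node looks the same in both datasets. This rule has three costs. It requires *$\mathcal I$-faithfulness*, meaning that no such set exists for a true target. With finite data, that requirement must hold with a margin over all the sets examined, and the analysis in [1] also needs an incoherence condition. Finally, the number of sets is exponential in the worst case.

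The margin is a serious assumption. For conditional independence tests, the parameters that violate a comparable margin can occupy most of the parameter space [2]. Nor can faithfulness simply be dropped, since there are two-variable models whose target is not identifiable [3].

We show that a random perturbation of one number per target is enough to replace faithfulness. The setting is that of smoothed analysis [4]. An adversary fixes the graph, the targets, and all weights, possibly with exact cancellations. The new noise variances of the targets are then drawn from a distribution with bounded density. The results are the following.

- **Identifiability.** On every DAG, the true target set is almost surely the unique sparsest explanation of the two covariance matrices (Theorem 1). This includes models that violate $\mathcal I$-faithfulness for every value of the variances.
- **Efficient estimation.** For targets of bounded in-degree, we recover the target set in polynomial time from a number of samples logarithmic in $p$ (Theorem 2). No faithfulness, margin, minimum edge weight, or incoherence is assumed.
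- **The optimal rate.** For changes of bounded degree with no weak edges into the targets, a linear program errs with probability $O(k\sqrt{\log n/n})$ when $n\ge2p$. Every estimator errs with probability $\Omega(\min\{1,k/\sqrt n\})$ (Theorems 3 and 4).
- **Worst-case hardness.** With fixed variances, finding a sparsest explanation is NP-hard already at degree three (Theorem 5).

## 2 Related work

**Unknown intervention targets:** CITE [1], UT-IGSP [3], and the methods for latent variables in [5, 6] assume forms of interventional faithfulness. GnIES [7] and backShift [8] treat interventions that leave the edge weights unchanged. The recent study in [9] treats hard interventions by mixed-integer programming. Other methods obtain identifiability from nonlinearity [10] or non-Gaussian noise [11]. We use only two covariance matrices and allow arbitrary weight changes at the targets. We know of no earlier polynomial-time, finite-sample guarantee in this setting that is free of a faithfulness condition.

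**Direct estimation of differences:** Changes of edge weights between two linear SEMs are studied in [12–14]. Our screening step is the $\ell_1$ estimator of a precision difference from [15]. Using that difference to restrict attention to the targets and their parents follows [1, 12].

**Sparsest explanations:** Preferring the ordering with the fewest changed mechanisms is proposed in [16, 17], in the spirit of the sparsest permutation principle [18]. The study in [19] searches over orderings to locate a single mean shift. Deciding whether a given response has a nontrivial invariant predictor is NP-hard [20]. Our linear program uses parent-set variables as in [21] and local consistency constraints as in [22], but it has no acyclicity constraints.

## 3 Problem definition

Consider an observational ($\ell=1$) and an interventional ($\ell=2$) linear SEM on the nodes $[p]$, where $p\ge2$:
$$X=B^{(\ell)\top}X+\epsilon^{(\ell)} .$$
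The noise terms are centered and uncorrelated, with variances $(\sigma_j^{(\ell)})^2>0$. The two DAGs share an unknown topological order. In the proofs, we number the nodes in this order. Denote the covariance and precision matrices by $\Sigma^{(\ell)}$ and $\Theta^{(\ell)}$, and set
$$\Delta_\Sigma\triangleq\Sigma^{(2)}-\Sigma^{(1)},\qquad \Delta_\Theta\triangleq\Theta^{(1)}-\Theta^{(2)} .$$
Let $\mathrm{Pa}(i)$ contain the parents of $i$ in either model. We call $\mathrm{Pa}(i)\cup\{i\}$ the *family* of $i$.

**Soft intervention model.** As in [1], nodes outside a target set $\mathcal I$ keep their incoming weights and noise variances. At a target, the noise variance changes and the incoming weights may change arbitrarily. Let $e_i$ be the $i$-th coordinate vector and define $w_i^{(\ell)}\triangleq(e_i-B^{(\ell)}_{\cdot,i})/\sigma_i^{(\ell)}$. Then $\Theta^{(\ell)}=\sum_iw_i^{(\ell)}w_i^{(\ell)\top}$, and hence
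$$\Delta_\Theta=\sum_{i\in\mathcal I}\big(w_i^{(1)}w_i^{(1)\top}-w_i^{(2)}w_i^{(2)\top}\big),\qquad \Delta_\Sigma=\Sigma^{(1)}\Delta_\Theta\Sigma^{(2)} .\tag{1}$$
For $i\in\mathcal I$, write $t_i\triangleq(\sigma_i^{(2)})^2$ and $\theta_i\triangleq\log t_i$. All other parameters are fixed.

**Assumption 1 (Random variances).** For some $\eta\in(0,1]$, each $\theta_i$ has a conditional density at most $1/\eta$ given the other $\theta_j$.

For instance, the $\theta_i$ may be independent and uniform on arbitrary intervals of length $\eta$. They are drawn once, and the estimator does not observe them. It receives $n$ independent samples from each model and returns a set $\hat{\mathcal I}$. Probabilities are taken over both the variances and the samples.

**Assumption 2 (Scale and sparsity).** Almost surely, $\kappa^{-1}\mathrm{Id}\preceq\Sigma^{(\ell)}\preceq\mathrm{Id}$ for $\ell=1,2$. There are at most $k$ targets, where $k\ge1$, and each has at most $d$ parents.

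The upper eigenvalue bound only fixes the scale. It follows that all noise variances lie in $[1/\kappa,1]$. The in-degrees of the non-targets and all out-degrees are unrestricted.

**Change graph.** The undirected graph $\Gamma$ has the targets and their parents as vertices. It joins two nodes if both lie in the family of some target. It has at most $s\triangleq k(d+1)$ vertices, and $\Delta_\Theta$ is supported on its vertices and edges. A clique is *small* if it has at most $d+1$ vertices; the empty set counts as one. Let $L$ bound the number of small cliques. One can always take $L=(s+1)^{d+1}$, and one can take $L=1+s2^D$ if $\Gamma$ has maximum degree $D$.

**Regression notation.** Unless marked otherwise, geometry refers to the interventional model:
$$\Sigma\triangleq\Sigma^{(2)},\qquad\langle x,y\rangle\triangleq x^\top\Sigma y,\qquad\|x\|^2\triangleq\langle x,x\rangle .$$
Let $K_A$ be $(\Sigma_{A,A})^{-1}$ padded with zeros. Then $P_A\triangleq K_A\Sigma$ is the orthogonal projection onto the vectors supported on $A$. The residual of $j$ given $T$, and its normalization for $j\notin T$, are
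$$r_{j,T}\triangleq e_j-P_Te_j,\qquad w_{j,T}\triangleq r_{j,T}/\|r_{j,T}\| .$$
The vectors $w_i^{(2)}=w_{i,\mathrm{Pa}(i)}$ are orthonormal. For matrices, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms, $\|\cdot\|_2$ is the spectral norm, and $\|\cdot\|$ is the operator norm for the inner product above.

## 4 Algorithm and main results

The algorithm estimates the subspace spanned by the noise terms of the targets. The following lemma shows that this subspace determines the targets without any knowledge of the order.

**Lemma 1.** *The projection $w_{j,T}w_{j,T}^\top\Sigma$ has diagonal $e_j$. Consequently, the diagonal of the orthogonal projection*
$$\Pi\triangleq\sum_{i\in\mathcal I}w_i^{(2)}w_i^{(2)\top}\Sigma$$
*is the indicator vector of $\mathcal I$.*

To decide whether a residual lies in this subspace, we ask what would happen if its variance were rescaled. The variance of a true target is random, so the data are unlikely to satisfy a given identity that such a rescaling would destroy. We prove a converse: rescaling a residual far from the subspace destroys an identity from a short, explicit list.

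For an error probability $\delta\in(0,1)$ and a sufficiently large absolute constant $C_0$, set
$$m\triangleq\frac{C_0\kappa sL}{\eta\delta},\qquad \varepsilon\triangleq m^{-47},\qquad(\rho_1,\tau_1)\triangleq(m^{-18},m^{-16}),\qquad(\rho_2,\tau_2)\triangleq(m^{-6},m^{-2}).\tag{2}$$
**Algorithm 1** consists of the next three steps. It computes every quantity from symmetric estimates $\hat\Sigma^{(1)}$ and $\hat\Sigma^{(2)}$.

**Step 1: Screening.** Let $\hat\Delta_\Theta$ minimize $\|Z\|_1$ over symmetric matrices $Z$ subject to
$$\big\|\hat\Sigma^{(1)}Z\hat\Sigma^{(2)}-(\hat\Sigma^{(2)}-\hat\Sigma^{(1)})\big\|_\infty\le\lambda\triangleq5\kappa s^2\varepsilon .$$
Keep the entries of magnitude greater than $m^3\varepsilon$. Let $U$ index the rows with a kept entry, and let $\hat\Gamma$ be the graph of kept entries on $U$. Restrict both covariance matrices to $U$. Report failure if they are not positive definite, if $|U|>s$, or if $\hat\Gamma$ has more than $L$ small cliques.

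**Step 2: Rejecting candidates.** A *candidate* is a pair $(j,T)$ with $j\notin T$ such that $T\cup\{j\}$ is a small clique of $\hat\Gamma$. A candidate with normalized residual $w$ is rejected if any of the following tests rejects it.

- *Independence tests.* For each candidate $(j,T)$ and each $u\in U\setminus(T\cup\{j\})$, compute
$$f=\langle r_{j,T},r_{u,T}\rangle,\qquad g=\langle w,r_{j,T}\rangle\langle w,r_{u,T}\rangle .\tag{3}$$
Reject if $|f|\le\rho_1$ and $|g|\ge\tau_1$.
- *Invariance tests.* For each ordered pair of small cliques $A,A'$, put $y=P_Aw$ and $z=P_{A'}w-P_Aw$, and compute
$$f=z^\top\Delta_\Sigma z,\qquad h=z^\top\Delta_\Sigma y,\qquad g=\langle w,z\rangle .\tag{4}$$
Reject if $|f|\le\rho_2$, $|h|\le\rho_2$, and $|g|\ge\tau_2$.

**Step 3: Reading off the targets.** Let $G=\sum_www^\top\Sigma$, summed over the surviving candidates. Return
$$\hat{\mathcal I}=\Big\{j\in U:\ \big[\mathrm{Id}-(\mathrm{Id}+mG)^{-1}\big]_{j,j}>\tfrac12\Big\}.$$

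**Computational complexity.** Step 1 is one linear program with $O(p^2)$ variables and constraints. Steps 2 and 3 take $L^3\,\mathrm{poly}(s)$ arithmetic operations. For fixed $d$, the algorithm therefore runs in polynomial time for any number of targets.

**Example 1.** Let
$$X_1=\epsilon_1,\quad X_2=X_1+\epsilon_2,\quad X_3=2X_2+\epsilon_3,\quad X_4=X_3-X_2+\epsilon_4,\quad X_5=X_4+\epsilon_5 ,$$
with unit noise variances. Increase the variances at $\mathcal I=\{1,3,5\}$ by arbitrary amounts. The variable $X_3-X_1-X_4=\epsilon_2-\epsilon_4$ is uncorrelated with $X_1$ and $X_4$ in both models. Thus the regression of target 3 on $\{1,4\}$ is invariant. CITE places all five nodes in one class, finds this set, and clears node 3, whatever the new variances are. Random variances therefore do not restore faithfulness. Theorems 1 and 2 nevertheless apply to this model.

### 4.1 Identifiability of $\mathcal I$

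For an ordering $\pi$ of $[p]$, regress each variable on its predecessors under both covariance matrices. Let $\mathcal I_\pi$ be the set of nodes whose coefficients or residual variances differ. These regressions form a pair of SEMs that reproduces both matrices and changes only the mechanisms in $\mathcal I_\pi$. Every such pair with a common order arises in this way.

**Theorem 1 (Identifiability).** *Fix any DAGs, weights, and target set as in Section 3, with no bound on degrees or eigenvalues. Suppose that $(t_i)_{i\in\mathcal I}$ lies outside a certain union of at most $p2^{p-1}$ hyperplanes. Then $\min_\pi|\mathcal I_\pi|=|\mathcal I|$, and every minimizer satisfies $\mathcal I_\pi=\mathcal I$. Every minimizer also gives the correct value of $\mathbb E[X\mid\mathrm{do}(X_{\mathcal I}=x)]$ for all $x$.*

Under Assumption 1, the hyperplanes are avoided almost surely. Their normal vectors are nonnegative, so it even suffices to multiply all the $t_i$ by a single random factor that has a density.

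### 4.2 Sample complexity

**Theorem 2 (Recovery without faithfulness).** *Suppose that Assumptions 1 and 2 hold. With probability at least $1-\delta/2$ over the variances, Algorithm 1 returns $\mathcal I$ on every input satisfying $\|\hat\Sigma^{(\ell)}-\Sigma^{(\ell)}\|_\infty\le\varepsilon$ for $\ell=1,2$. In particular, for Gaussian noise and sample covariance matrices, $\mathbb P(\hat{\mathcal I}=\mathcal I)\ge1-\delta$ whenever*
$$n\ge\Big(\frac{C_0\kappa sL}{\eta\delta}\Big)^{95}\log p .$$

For fixed $d$, this is $\mathrm{poly}(k,\kappa,1/\eta,1/\delta)\log p$ samples. We have not optimized the exponent, and the bound is not meant as a practical sample size.

### 4.3 The minimax rate

We next determine the rate in a smaller class, which still allows exact cancellations such as that of Example 1.

**Assumption 3.** The graph $\Gamma$ has maximum degree at most $D$. For some $b\in(0,1]$, we have $|B^{(2)}_{u,i}|\ge b$ for all $i\in\mathcal I$ and $u\in\mathrm{Pa}(i)$. Moreover, $\theta_i=\theta_0+\xi_i$, where $\theta_0$ and the $\xi_i$ are independent and have densities at most $1/\eta$.

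Here $\theta_0$ represents a common dose and $\xi_i$ the response of target $i$.

**Algorithm 2** takes estimates of $\Sigma^{(1)}$, $\Sigma^{(2)}$, and $\Delta_\Theta$, together with their entrywise accuracy $\zeta$. It forms $\hat\Gamma$ by thresholding the estimate of $\Delta_\Theta$ at $\zeta$, and it reports failure if a degree exceeds $D$. For a candidate $\alpha=(j,T)$ with $F=T\cup\{j\}$, define
$$\Delta_\alpha\triangleq\big(K^{(1)}_F-K^{(1)}_T\big)-\big(K_F-K_T\big),$$
where $K^{(1)}$ is computed from $\Sigma^{(1)}$. For vertices $u,v$ that are adjacent or equal, let $\mathcal A_{uv}$ be the set of candidates with $u,v\in F$. Call $J\subseteq\mathcal A_{uv}$ *admissible* if the estimate of
$$f_{uv,J}\triangleq[\Delta_\Theta]_{u,v}-\sum_{\alpha\in J}[\Delta_\alpha]_{u,v}$$
has magnitude at most $C_1\zeta$, where $C_1\triangleq1+8\kappa^2(D+1)^22^D$. Solve
$$\min_x\sum_\alpha x_\alpha\quad\text{subject to}\quad(x_\alpha)_{\alpha\in\mathcal A_{uv}}\in\mathrm{conv}\{\mathbf 1_J:J\text{ admissible}\}\ \text{ for all such }u,v.\tag{5}$$
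Return $\hat{\mathcal I}=\{j:\sum_Tx_{(j,T)}>1/2\}$.

**Theorem 3 (Upper bound).** *Under Assumptions 2 and 3, there is a constant $C=C(D,\kappa,b,\eta)$ with the following property. With probability at least $1-Ck\zeta$ over the variances, Algorithm 2 returns $\mathcal I$ on every input of entrywise accuracy $\zeta$. For Gaussian noise and $n\ge2p$, the sample covariance matrices and their rescaled inverses give*
$$\mathbb P(\hat{\mathcal I}\ne\mathcal I)\le Ck\sqrt{\frac{\log n}{n}} .$$

**Theorem 4 (Lower bound).** *Let $p\ge2k$ and $n\ge1$. For every estimator, there is a Gaussian model satisfying Assumptions 1–3 with $d=D=1$, $\kappa=15$, $b=1/2$, and $\eta=1/4$ for which*
$$\mathbb P(\hat{\mathcal I}\ne\mathcal I)\ge\frac16\min\Big\{1,\frac k{\sqrt n}\Big\}.$$

Thus, without an assumed margin, error probability $\delta<1/6$ requires order $k^2/\delta^2$ samples. The polynomial dependence on $k$ and $1/\delta$ in Theorem 2 is unavoidable.

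### 4.4 Hardness for fixed variances

**Theorem 5 (Hardness).** *Computing $\min_\pi|\mathcal I_\pi|$ from two integer covariance matrices is NP-hard. This remains true when the matrices have bounded condition number, come from a DAG of maximum degree three, and have a sparsest explanation in which every target has at most three parents.*

By Theorems 1 and 2, randomly perturbing the variances of the targets makes this problem solvable in polynomial time with high probability.

## 5 Conclusion

We have shown that soft intervention targets in linear SEMs can be estimated without faithfulness, provided that their new noise variances are random. The targets are identifiable on every DAG. They can be found in polynomial time from a number of samples logarithmic in $p$ when their in-degree is bounded. For changes of bounded degree without weak edges, we have determined the minimax error up to a logarithmic factor.

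Several questions remain open. Theorem 2 has a large exponent and depends exponentially on $d$, and we do not know whether a number of samples polynomial in $d$ suffices. The sample bound in Theorem 3 requires $n\ge2p$, although its first statement can be combined with any entrywise accurate estimator of $\Delta_\Theta$. Finally, unlike [1], we make no claim about recovering the parents of the targets.

## References

[1] B. Varıcı, K. Shanmugam, P. Sattigeri, and A. Tajer, "Scalable intervention target estimation in linear models," *NeurIPS*, 2021.

[2] C. Uhler, G. Raskutti, P. Bühlmann, and B. Yu, "Geometry of the faithfulness assumption in causal inference," *Annals of Statistics*, 2013.

[3] C. Squires, Y. Wang, and C. Uhler, "Permutation-based causal structure learning with unknown intervention targets," *UAI*, 2020.

[4] D. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time," *Journal of the ACM*, 2004.

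[5] A. Jaber, M. Kocaoglu, K. Shanmugam, and E. Bareinboim, "Causal discovery from soft interventions with unknown targets: Characterization and learning," *NeurIPS*, 2020.

[6] B. Varıcı, K. Shanmugam, P. Sattigeri, and A. Tajer, "Intervention target estimation in the presence of latent variables," *UAI*, 2022.

[7] J. Gamella, A. Taeb, C. Heinze-Deml, and P. Bühlmann, "Characterization and greedy learning of Gaussian structural causal models under unknown interventions," arXiv:2211.14897.

[8] D. Rothenhäusler, C. Heinze, J. Peters, and N. Meinshausen, "backShift: Learning causal cyclic graphs from unknown shift interventions," *NeurIPS*, 2015.

[9] T. Xu, A. Taeb, S. Küçükyavuz, and A. Shojaie, "Mixed-integer programming for causal discovery with unknown hard-intervention targets," arXiv:2611.01267.

[10] T. Chen, K. Bello, B. Aragam, and P. Ravikumar, "iSCAN: Identifying causal mechanism shifts among nonlinear additive noise models," *NeurIPS*, 2023.

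[11] T. Chen, K. Bello, F. Locatello, B. Aragam, and P. Ravikumar, "Identifying general mechanism shifts in linear causal representations," *NeurIPS*, 2024.

[12] Y. Wang, C. Squires, A. Belyaeva, and C. Uhler, "Direct estimation of differences in causal graphs," *NeurIPS*, 2018.

[13] A. Ghoshal, K. Bello, and J. Honorio, "Direct learning with guarantees of the difference DAG between structural equation models," arXiv:1906.12024.

[14] D. Bystrova and E. Devijver, "Constraint-based difference graph discovery in a linear setting," arXiv:2606.13947.

[15] S. D. Zhao, T. T. Cai, and H. Li, "Direct estimation of differential networks," *Biometrika*, 2014.

[16] A. Ghassami, N. Kiyavash, B. Huang, and K. Zhang, "Multi-domain causal structure learning in linear systems," *NeurIPS*, 2018.

[17] R. Perry, J. von Kügelgen, and B. Schölkopf, "Causal discovery in heterogeneous environments under the sparse mechanism shift hypothesis," *NeurIPS*, 2022.

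[18] G. Raskutti and C. Uhler, "Learning directed acyclic graph models based on sparsest permutations," *Stat*, 2018.

[19] J. Li, B. Chu, I. Scheller, J. Gagneur, and M. Maathuis, "Root cause discovery via permutations and Cholesky decomposition," arXiv:2410.12151.

[20] Y. Gu, C. Fang, Y. Xu, Z. Guo, and J. Fan, "Fundamental computational limits in pursuing invariant causal prediction and invariance-guided regularization," arXiv:2501.17354.

[21] T. Jaakkola, D. Sontag, A. Globerson, and M. Meila, "Learning Bayesian network structure using LP relaxations," *AISTATS*, 2010.

[22] M. Wainwright and M. Jordan, "Graphical models, exponential families, and variational inference," *Foundations and Trends in Machine Learning*, 2008.

[23] R. Muirhead, *Aspects of Multivariate Statistical Theory*, Wiley, 1982.

[24] M. Golumbic, T. Hirst, and M. Lewenstein, "Uniquely restricted matchings," *Algorithmica*, 2001.

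[25] S. Mishra, "On the maximum uniquely restricted matching for bipartite graphs," *Electronic Notes in Discrete Mathematics*, 2011.

## Appendix A. Theoretical analysis

**Proof of Lemma 1.** Put $w=w_{j,T}$. The $v$-th diagonal entry is $[w]_v\langle w,e_v\rangle$. The first factor vanishes for $v\notin T\cup\{j\}$, and the second vanishes for $v\in T$. The remaining entry equals the trace, which is $\|w\|^2=1$. ∎

**Proof of Theorem 1.** Let $a_i$ be column $i$ of $(\mathrm{Id}-B^{(2)\top})^{-1}$. Then
$$\Sigma^{(2)}=\Sigma_0+\sum_{i\in\mathcal I}t_ia_ia_i^\top,\tag{6}$$
where $\Sigma_0$ does not depend on $t$. Define $N\triangleq\{x:a_i^\top x=0\text{ for all }i\in\mathcal I\}$. Since $a_i^\top w_j^{(2)}=0$ for $i\ne j$, the vectors $w_j^{(2)}$ with $j\notin\mathcal I$ form an orthonormal basis of $N$.

Consider the residual vector $r$ of any node given any set of other nodes, computed under $\Sigma^{(1)}$. There are at most $p2^{p-1}$ such vectors, and none depends on $t$. If $r\notin N$, then (6) shows that $r^\top\Delta_\Sigma r=0$ defines a hyperplane in $t$ with the nonzero normal $((a_i^\top r)^2)_{i\in\mathcal I}$. Exclude these hyperplanes.

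Fix $\pi$. For $j\notin\mathcal I_\pi$, the residual $r$ of $j$ given its predecessors is the same in both models and satisfies $r^\top\Delta_\Sigma r=0$. Hence $r\in N$. These residuals are mutually orthogonal, so $p-|\mathcal I_\pi|\le\dim N=p-|\mathcal I|$. The true order has $\mathcal I_\pi\subseteq\mathcal I$ and thus attains equality.

Whenever equality holds, these residuals span $N$. Apply Lemma 1 to the two bases of $N$. The diagonal of the orthogonal projection onto $N$ is the indicator of both $[p]\setminus\mathcal I$ and $[p]\setminus\mathcal I_\pi$. Therefore $\mathcal I_\pi=\mathcal I$.

Finally, in either SEM, the mean under $\mathrm{do}(X_{\mathcal I}=x)$ is the unique vector $\mu$ with $\mu_{\mathcal I}=x$ and $r^\top\mu=0$ for all $r\in N$. ∎

We use the following elementary bound repeatedly. A dot denotes a derivative.

**Lemma 2.** *Let $\theta$ have density at most $1/\eta$. Let $f(\theta)$ be a ratio of polynomials of degree at most $q$ in $e^\theta$, with a denominator that does not vanish. Then*
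$$\mathbb E\big[|\dot f|\,\mathbf 1\{|f|\le\rho\}\big]\le\frac{2q\rho}\eta,\qquad\mathbb P\big(|f|\le\rho,\ |\dot f|\ge\tau\big)\le\frac{2q\rho}{\eta\tau}.$$

**Proof.** If $f$ is not constant, it takes each value at most $q$ times. Changing variables on its intervals of monotonicity gives $\int|\dot f|\mathbf 1\{|f|\le\rho\}\,d\theta\le2q\rho$. The second claim follows from Markov's inequality. ∎

**Proof of Theorem 2.** Assume that the input has entrywise error at most $\varepsilon$. We will exclude three events, each depending only on the variances. Numerical inequalities below use (2) with $C_0$ large enough.

*Accuracy of screening.* The matrix $\Delta_\Theta$ has at most $s^2$ nonzero entries, each of magnitude at most $\kappa$. For every $Z$,
$$\|\hat\Sigma^{(1)}Z\hat\Sigma^{(2)}-\Sigma^{(1)}Z\Sigma^{(2)}\|_\infty\le3\varepsilon\|Z\|_1 .$$
By (1), $\Delta_\Theta$ is therefore feasible in Step 1, and $\|\hat\Delta_\Theta\|_1\le\|\Delta_\Theta\|_1\le\kappa s^2$.

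Put $Z=\hat\Delta_\Theta-\Delta_\Theta$. The same inequality gives $\|\Sigma^{(1)}Z\Sigma^{(2)}\|_\infty\le2\lambda$. Minimality implies that at least half of $\|Z\|_1$ lies on the support of $\Delta_\Theta$, so $\|Z\|_1\le2s\|Z\|_F$. Hence
$$\kappa^{-2}\|Z\|_F^2\le\operatorname{tr}(Z\Sigma^{(1)}Z\Sigma^{(2)})\le4s\lambda\|Z\|_F .$$
Thus $\|Z\|_\infty\le20\kappa^3s^3\varepsilon\le m^3\varepsilon$. It follows that $\hat\Gamma$ is a subgraph of $\Gamma$, and that every entry of $\Delta_\Theta$ of magnitude greater than $2m^3\varepsilon$ is kept.

*Removing weak edges.* Put $\omega=m^{-21}$. Among the weights into targets, set to zero those of $B^{(2)}$ of magnitude at most $\omega$ and those of $B^{(1)}$ of magnitude at most $\sqrt m\,\omega$. Call the result the *truncated models*, with covariances $\bar\Sigma^{(\ell)}$. For $i\in\mathcal I$, let $T_i$ be its parent set in truncated model 2, and put $F_i=T_i\cup\{i\}$. These sets do not depend on the variances.

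For $u,v\in F_i$, possibly equal, (1) shows that $[\Delta_\Theta]_{u,v}$ is affine in $e^{-\theta_i}$. Its derivative in $\theta_i$ has magnitude at least $\omega^2$, because $t_i\le1$. By Lemma 2, applied conditionally on the other variances, this entry has magnitude at most $2m^3\varepsilon$ with probability at most $4/(\eta m^2)$. Exclude the union of these events, which has probability at most $4s^2/(\eta m^2)$. Then every $F_i$ is a clique of $\hat\Gamma$.

Now let $u$ be a parent of a target in truncated model 1 that lies in no $F_i$. By (1),
$$[\Delta_\Theta]_{u,u}\ge m\omega^2-k\kappa\omega^2>2m^3\varepsilon .$$
Therefore $U$ contains the targets and all their parents in both truncated models.

*Stability of the statistics.* Let $W$ have rows $w_j^{(\ell)\top}$, so that $\Sigma^{(\ell)}=W^{-1}W^{-\top}$ and $\|W^{-1}\|_2\le1$. Truncation changes $W$ by at most $\sqrt{\kappa sm}\,\omega$ in spectral norm, and so it changes $\Sigma^{(\ell)}$ by at most six times that amount. The eigenvalues of $\bar\Sigma^{(\ell)}$ thus lie in $[1/(2\kappa),2]$, and
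$$\|\hat\Sigma^{(\ell)}_{U,U}-\bar\Sigma^{(\ell)}_{U,U}\|_2\le s\varepsilon+6\sqrt{\kappa sm}\,\omega\le m^{-20}.$$
Move along the segment between these two pairs of matrices. The eigenvalues stay in $[1/(4\kappa),4]$, and
$$\dot P_A=K_A\dot\Sigma(\mathrm{Id}-P_A),\qquad\dot r_{u,T}=-K_T\dot\Sigma\,r_{u,T},\qquad\|K_A\dot\Sigma\|\le4\kappa m^{-20}.$$
Each vector $r,w,y,z$ in (3) and (4) therefore has norm at most 2 and a derivative of norm $O(\kappa m^{-20})$. The bilinear form $\Delta_\Sigma$ has norm $O(\kappa)$ with respect to $\|\cdot\|$. Hence each statistic changes by $O(\kappa^2m^{-20})\le\rho_1$. There are at most $(d+1)L$ candidates. For a fixed set of survivors, $G$ likewise changes by $O(sL\kappa^2m^{-20})\le\rho_1$ in spectral norm.

Until the final paragraph of the proof, all unhatted quantities other than $\Gamma$ refer to the truncated models.

*The true candidates survive.* Fix $i\in\mathcal I$, and consider the candidate $(i,T_i)$ with residual $w=w_i^{(2)}$. Differentiate with respect to $\theta_i$. By (6),
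$$\Sigma w=\sqrt{t_i}\,a_i,\qquad x^\top\dot\Sigma x'=\langle w,x\rangle\langle w,x'\rangle .\tag{7}$$

In (3), the derivatives of the two residuals are supported on $T$, so they are orthogonal to both residuals. Hence $\dot f=g$. Also, $f$ is a ratio of two minors of $\Sigma$, each affine in $t_i$. Rejection requires $|f|\le2\rho_1$ and $|\dot f|\ge\tau_1/2$. By Lemma 2, this has probability at most $8/(\eta m^2)$.

For (4), put $q_A=\langle w,P_Aw\rangle\in[0,1]$, so that $g=q_{A'}-q_A$. Since $P_Aw=\sqrt{t_i}K_Aa_i$, equation (7) gives
$$\frac{d}{d\theta_i}P_Aw=\big(\tfrac12-q_A\big)P_Aw,\qquad\dot z=\big(\tfrac12-q_{A'}\big)z-gy .$$
Consequently,
$$\dot f=g^2+(1-2q_{A'})f-2gh .$$
Rejection requires $|f|,|h|\le2\rho_2$ and $|g|\ge\tau_2/2$. These imply $\dot f\ge\tau_2^2/4-6\rho_2\ge\tau_2^2/8$. By the Sherman–Morrison formula, $K_Aa_i$ is a fixed vector divided by an affine function of $t_i$. So $f$ is a ratio of polynomials of degree at most four in $t_i$. Lemma 2 bounds the probability of these conditions by $128/(\eta m^2)$.

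Take a union bound over all targets and all tests formed from the vertices and small cliques of the deterministic graph $\Gamma$. This defines the other two excluded events. The total excluded probability is at most
$$\frac{4s^2+8s^2L+128kL^2}{\eta m^2}\le\frac\delta2 .$$
Outside these events, every $(i,T_i)$ survives. The rest of the argument for the first statement is deterministic.

*Invariance within $U$.* For $j\in U$, let $w_j$ be the normalized residual of $j$ given its predecessors in $U$. These vectors form an orthonormal basis of $\mathbb R^U$, and $w_i=w_i^{(2)}$ for $i\in\mathcal I$. We claim that
$$x^\top\Delta_\Sigma w_j=0\quad\text{if }j\in U\setminus\mathcal I\text{ and }x\text{ is supported on }[j].\tag{8}$$
By (1), the left side equals
$$\sum_{i\in\mathcal I}\Big[(x^\top\Sigma^{(1)}w_i^{(1)})\langle w_i^{(1)},w_j\rangle-(x^\top\Sigma^{(1)}w_i^{(2)})\langle w_i^{(2)},w_j\rangle\Big].$$
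The second product vanishes because $i\ne j$. If $i<j$, then $w_i^{(1)}$ is supported on the predecessors of $j$ in $U$, so $\langle w_i^{(1)},w_j\rangle=0$. If $i>j$, then $x^\top\Sigma^{(1)}w_i^{(1)}=0$. This proves (8).

*Every survivor is close to the range of $\Pi$.* Let $w$ be the residual of a surviving candidate, supported on the small clique $F$. Expand $w=\sum_{j\in U}c_jw_j$. Put $\beta=m^{-8}$, so that $\tau_1=\beta^2$. Call a target $j$ *heavy* if $|c_j|\ge\beta$.

Let $j$ be heavy and let $u\in U$ precede $j$. If $u\notin T_j$, the independence test $(j,T_j,u)$ has $f=0$. Since $w$ survived, this test has $|g|\le2\beta^2$. Also, $|\langle w,r_{j,T_j}\rangle|=|c_j|\sigma_j^{(2)}\ge\beta/\sqrt\kappa$. Therefore
$$|\langle w,r_{u,T_j}\rangle|\le2\sqrt\kappa\,\beta .$$
This also holds for $u\in T_j$, where the residual is zero. Define
$$x_j\triangleq\sum_{v<j}c_vw_v-P_{T_j}w=\sum_{v\le j}c_vw_v-P_{F_j}w .$$
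The vector $x_j$ is supported on the predecessors $u$ of $j$ in $U$, and for these $\langle x_j,e_u\rangle=\langle w,r_{u,T_j}\rangle$. The sum of the magnitudes of its coordinates is at most $\sqrt{2\kappa s}\,\|x_j\|$. Expanding $\|x_j\|^2=\sum_u[x_j]_u\langle x_j,e_u\rangle$ gives
$$\|x_j\|\le3\kappa\sqrt s\,\beta .\tag{9}$$
Thus the partial sums of the expansion immediately before and after a heavy target are close to projections onto small cliques.

The heavy targets split the order into at most $k+1$ intervals, which exclude the heavy targets themselves. Fix one interval.

- Let $A=F_j$ if the interval follows the heavy target $j$, and let $A=\emptyset$ for the first interval.
- Let $A'=T_{j'}$ if the interval precedes the heavy target $j'$, and let $A'=F$ for the last interval.
- Let $y^*$ be the sum of $c_vw_v$ over all nodes before the interval.
- Let $z^*$ be the sum of $c_vw_v$ over the non-targets in the interval.

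By (8), $z^{*\top}\Delta_\Sigma z^*=z^{*\top}\Delta_\Sigma y^*=0$. The targets inside the interval contribute a vector of norm at most $\sqrt k\,\beta$. By (9), the vectors of the invariance test $(A,A')$ therefore satisfy
$$\|y-y^*\|\le\chi,\qquad\|z-z^*\|\le\chi,\qquad\chi\triangleq7\kappa\sqrt s\,\beta .$$
Since $|x^\top\Delta_\Sigma x'|\le4\kappa\|x\|\|x'\|$, this test has $|f|,|h|\le12\kappa\chi\le\rho_2/2$. Its first two rejection conditions thus hold for the estimated statistics. Since $w$ survived, $|g|\le\tau_2+\rho_1$. Hence
$$\|z^*\|^2=\langle w,z^*\rangle\le\tau_2+\rho_1+\chi\le2\tau_2 .$$
Summing over the intervals yields
$$\|(\mathrm{Id}-\Pi)w\|^2\le2(k+1)\tau_2\le4k/m^2 .\tag{10}$$

*Rounding.* Work on $\mathbb R^U$. The operator $G$ is self-adjoint for $\langle\cdot,\cdot\rangle$, and $G\succeq\Pi$ because the true candidates survive. Put $R=(\mathrm{Id}+mG)^{-1}$. Then $0\preceq R\preceq(\mathrm{Id}+m\Pi)^{-1}$ and $0\preceq\mathrm{Id}-R\preceq mG$.

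For a unit vector $x$ in the range of $\Pi$, we get $\|Rx\|^2\le\langle x,Rx\rangle\le1/m$. For a unit vector $x$ in its kernel, (10) gives
$$\|(\mathrm{Id}-R)x\|^2\le m\langle x,Gx\rangle\le m(d+1)L\cdot4k/m^2=4sL/m .$$
Therefore $\|\mathrm{Id}-R-\Pi\|\le3\sqrt{sL/m}$. Passing to the spectral norm costs a factor of at most $2\sqrt\kappa$, so every entry of this difference has magnitude at most $6/\sqrt{C_0}$.

Replacing $G$ by its estimate changes $R$ by $O(\kappa m\rho_1)$, by the resolvent identity and $\|R\|_2\le2\sqrt\kappa$. The total error is less than $1/2$. Lemma 1 now gives $\hat{\mathcal I}=\mathcal I$.

*Sampling.* For Gaussian variables of variance at most one, Bernstein's inequality shows that each sample covariance has error greater than $\varepsilon$ with probability at most $2e^{-cn\varepsilon^2}$, where $c>0$ is absolute. For $n\ge m^{95}\log p$, the union bound over both matrices is at most $4p^2e^{-cm\log p}\le\delta/2$. ∎

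**Proof of Theorem 3.** Here $C$ denotes constants depending only on $D,\kappa,b,\eta$. We may assume that $\zeta\le1/(2\kappa(D+1))$, since the claim is otherwise trivial.

*Feasibility.* If $u,v$ lie in the family of a target $i$, the derivative of $[\Delta_\Theta]_{u,v}$ in $\xi_i$ has magnitude at least $b^2$. By Lemma 2, all these entries exceed $2\zeta$ in magnitude except with probability $Ck\zeta$. In that case $\hat\Gamma=\Gamma$.

Each of the four inverses in $\Delta_\alpha$ is estimated within $2\kappa^2(D+1)\zeta$, and $|\mathcal A_{uv}|\le(D+1)2^D$. So every $f_{uv,J}$ is estimated within $C_1\zeta$. By (1), the indicator vector of the true candidates $(i,\mathrm{Pa}(i))$ is feasible in (5). Every optimal solution $x$ thus satisfies $\sum_\alpha x_\alpha\le|\mathcal I|$.

*Differentiating the admissible identities.* Differentiate with respect to $\theta_0$, and define
$$\Xi\triangleq\sum_{(u,v)}\ \sum_{J\subseteq\mathcal A_{uv}}|\dot f_{uv,J}|\,\mathbf 1\{|f_{uv,J}|\le2C_1\zeta\},$$
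where $(u,v)$ ranges over the ordered pairs of adjacent or equal vertices of $\Gamma$. There are at most $Ck$ terms. Each $f_{uv,J}$ is rational of degree at most $C$ in $e^{\theta_0}$. Lemma 2 gives $\mathbb E\,\Xi\le Ck\zeta$.

Fix an optimal $x$ and put $Y=\dot\Delta_\Theta-\sum_\alpha x_\alpha\dot\Delta_\alpha$. For the pairs above, $Y_{u,v}$ is a convex combination of the numbers $\dot f_{uv,J}$ with $J$ admissible. All other entries vanish. Since $\|\Sigma\|_\infty\le1$,
$$\sum_v|[Y\Sigma]_{v,v}|\le\|Y\|_1\le\Xi .\tag{11}$$
We have $\dot\Sigma=\Sigma\Pi$ and $\dot K_A=-K_A\dot\Sigma K_A$. Therefore
$$Y\Sigma=\Pi-\sum_\alpha x_\alpha Q_\alpha,\qquad Q_\alpha\triangleq P_F\Pi P_F-P_T\Pi P_T .$$

*The trace.* For $\alpha=(j,T)$, let $E_\alpha=P_F-P_T$, which is the projection onto $w_{j,T}$. Let $\gamma_\alpha=\|(\mathrm{Id}-\Pi)w_{j,T}\|$. Then $\operatorname{tr}Q_\alpha=\operatorname{tr}(\Pi E_\alpha)=1-\gamma_\alpha^2$. By (11) and optimality,
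$$\sum_\alpha x_\alpha\gamma_\alpha^2\le\Xi+\sum_\alpha x_\alpha-|\mathcal I|\le\Xi .\tag{12}$$

*The diagonal.* We have
$$E_\alpha-Q_\alpha=E_\alpha(\mathrm{Id}-\Pi)P_F+P_T(\mathrm{Id}-\Pi)E_\alpha .$$
This operator has norm at most $2\gamma_\alpha$, and its rows outside $F$ vanish. Its entries have magnitude at most $2\sqrt\kappa\,\gamma_\alpha$. By Lemma 1, (11), (12), and the Cauchy–Schwarz inequality, every vertex $v$ satisfies
$$\Big|\mathbf 1\{v\in\mathcal I\}-\sum_Tx_{(v,T)}\Big|\le\Xi+2\sqrt\kappa\sum_{\alpha\in\mathcal A_{vv}}x_\alpha\gamma_\alpha\le\Xi+C\sqrt\Xi .$$
The output is thus correct whenever $\Xi$ is below a positive constant. Markov's inequality proves the first claim.

*Sampling.* If $S$ is Wishart with $n\ge p$ degrees of freedom and scale $\Theta^{-1}$, then $x^\top\Theta x/x^\top S^{-1}x$ has the $\chi^2_{n-p+1}$ distribution for every fixed $x\ne0$ [23, Theorem 3.2.12]. Estimate $\Theta^{(\ell)}$ by $(n-p+1)(n\hat\Sigma^{(\ell)})^{-1}$. Apply chi-squared tail bounds with $x=e_u$ and $x=e_u\pm e_v$, and Bernstein's inequality to the covariances. For $n\ge2p$ and $n$ larger than a constant, all inputs have accuracy $\zeta=C\sqrt{\log n/n}$ with probability at least $1-1/n$. For smaller $n$, the claimed bound is trivial. ∎

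**Proof of Theorem 4.** Take $k$ disjoint pairs of nodes, and make all other nodes isolated with unit variance. In each pair, independently choose the target $v$ uniformly, and call the other node $u$. Let $X_u$ have variance one, and set
$$\text{model 1: }X_v=0.8X_u+\mathcal N(0,0.36),\qquad\text{model 2: }X_v=0.5X_u+\mathcal N(0,0.75e^{\phi}).$$
Here $\phi$ is the sum of a common variable $\theta_0$, uniform on $[-\frac18,\frac18]$, and an independent variable for that pair, uniform on $[-\frac14,\frac14]$. After all covariances are divided by three, the assumptions hold with the stated constants for every choice of targets.

Model 1 is symmetric in $u$ and $v$, and so is model 2 at $\phi=0$. Call a pair *ambiguous* if $|\phi|\le1/(8\sqrt n)$. For such a pair, the Kullback–Leibler divergence of its $n$ interventional samples from their law at $\phi=0$ is
$$\tfrac n2(e^\phi-1-\phi)\le\tfrac n2\phi^2\le\tfrac1{128}.$$
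By Pinsker's inequality and the triangle inequality, the laws under the two choices of target are within total variation distance $1/8$.

Reveal all values of $\phi$ to the estimator, together with the targets of all pairs except the first ambiguous one. If an ambiguous pair exists, the estimator still errs with probability at least $7/16$. Given $\theta_0$, the pairs are ambiguous independently, each with probability $1/(2\sqrt n)$. The error probability, averaged over the choices of targets, is therefore at least
$$\frac7{16}\big(1-e^{-k/(2\sqrt n)}\big)\ge\frac16\min\Big\{1,\frac k{\sqrt n}\Big\}.$$
Some fixed choice of targets has at least this error probability. ∎

**Proof of Theorem 5.** A matching is *uniquely restricted* if it is the only perfect matching of the subgraph induced by its vertices. In a bipartite graph, this holds exactly when its edges can be listed as $j_1u_1,\dots,j_qu_q$, with the $j_a$ on one side, so that $u_a$ is not adjacent to $j_{a'}$ for any $a'<a$ [24]. Computing the maximum size $\nu$ of such a matching is NP-hard in bipartite graphs of maximum degree three [25].

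Given such a graph, call the nodes on one side *roots* and those on the other side *children*. Set $X_u=\epsilon_u$ for a root $u$, and $X_j=\sum_{u\sim j}X_u+\epsilon_j$ for a child $j$. Let the noise variances in the two models be $(1,2)$ for roots and $(8,7)$ for children. The covariance matrices are integral, and the bounded degree gives a bounded condition number. We show that $\min_\pi|\mathcal I_\pi|=p-\nu$.

Fix $\pi$. Every residual variance of a root $u$ is at most 1 in model 1. In model 2 it is at least $1/\Theta^{(2)}_{u,u}\ge(\frac12+\frac37)^{-1}>1$. Hence all roots belong to $\mathcal I_\pi$.

Fix a child $j$. Let $H$ be the matrix, indexed by the children up to and including $j$, that counts common neighbors among the roots placed after $j$. After regressing out the earlier roots, these children have covariance $H+8\,\mathrm{Id}$ in model 1 and $2H+7\,\mathrm{Id}$ in model 2.

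If $j\notin\mathcal I_\pi$, let $c$ contain the coefficients of its residual on these children, and let $\sigma^2$ be the residual variance. Then
$$(H+8\,\mathrm{Id})c=(2H+7\,\mathrm{Id})c=\sigma^2e_j .$$
Subtraction gives $Hc=c$, and so $9c=\sigma^2e_j$. Since $c_j=1$, we obtain $c=e_j$ and $He_j=e_j$. In other words, $j$ has exactly one later neighbor $u$, and $u$ is adjacent to no earlier child. Conversely, under this condition the residual of $j$ is $X_u+\epsilon_j$, with variance 9 in both models.

The nodes outside $\mathcal I_\pi$, paired with their later neighbors, therefore form a uniquely restricted matching. Hence $|\mathcal I_\pi|\ge p-\nu$.

For the reverse inequality, list a maximum uniquely restricted matching as above. Place the unmatched roots first, then $j_1,u_1,\dots,j_\nu,u_\nu$, and then the unmatched children. Every $j_a$ satisfies the condition, so $|\mathcal I_\pi|=p-\nu$. In this ordering, the regression of $u_a$ involves only $j_a$ and the other neighbors of $j_a$, and the unmatched nodes keep their original parents. Every target thus has at most three parents. ∎
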